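# Optimal Agnostic Regression from Goodness-of-Fit Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal excess risk of agnostic regression with the square loss has remained open for classes whose metric entropy grows like $\gamma^{-p}$ with $p>2$. Uniform convergence gives the rate $n^{-1/p}$, and worst-case leave-one-out bounds cannot improve on it.

We show that, for every class, agnostic learning is equivalent to a testing problem about one fixed predictor. Excess risk $O(\varepsilon(n)+\log(1/\delta)/n)$ is achievable if and only if, for all $t\gtrsim\varepsilon(n)$, one can distinguish "$g$ is the regression function" from "the class beats $g$ by $t$" with error probability $e^{-\Omega(nt)}$. The proof turns a test into a symmetric predictor with a data-dependent leave-one-out bound.

As an application, we determine the agnostic minimax rate of $s$-Hölder functions in dimension $d$. It is $n^{-2s/(2s+d)}$ for $s\ge d/3$ and $n^{-2s/(2d-s)}$ for $s\le d/3$. For every $s<d/2$ this is polynomially faster than any proper learner. If the marginal distribution is known, the threshold moves to $d/4$. We also find exactly which exponents occur among convex classes with a given entropy, closing a gap left by Rakhlin, Sridharan, and Tsybakov.

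## 1 Introduction

A basic problem of statistical learning is to predict as well as the best member of a class that need not contain the truth. Given a class $\mathcal F$ of bounded functions and $n$ i.i.d. examples $(X_i,Y_i)$ with bounded labels, we want a predictor $\hat f$ with small *excess risk*
$$\mathcal E(\hat f)=\mathbb E(\hat f(X)-Y)^2-\inf_{f\in\mathcal F}\mathbb E(f(X)-Y)^2 .$$

Suppose the metric entropy of $\mathcal F$ at scale $\gamma$ is of order $\gamma^{-p}$. If the regression function belongs to $\mathcal F$, the optimal rate is $n^{-2/(2+p)}$ [Sto82, YB99]. Rakhlin, Sridharan, and Tsybakov [RST17] showed that this rate survives in the agnostic setting when $p<2$. For $p>2$ they obtained the upper bound $n^{-1/p}$, which is the rate of uniform convergence, and a lower bound $n^{-1/(p-1)}$ for a particular class. To our knowledge, the optimal rate in this range was not known even for Hölder balls.

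Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy [ACSZ23] found a general way around uniform convergence in the realizable setting. They convert a leave-one-out bound that holds on every sample into an optimal high-probability risk bound. Dughmi, Kalayci, and York [DKY24] extended the conversion to agnostic learning. In our problem, however, the worst-case leave-one-out excess loss is itself at least of order $n^{-1/p}$.

Our main result (Theorem 1) identifies what does govern the rate. Fix a single predictor $g$ and consider testing
$$H_0:\ \mathbb E[Y\mid X]=g(X)\qquad\text{against}\qquad H_1:\ \mathcal E(g)\ge t .$$
We prove that tests with error probability $e^{-\Omega(nt)}$ exist for all $g$ and all $t\gtrsim\varepsilon(n)$ if and only if some learner satisfies
$$\mathcal E(\hat f)\lesssim \varepsilon(n)+\frac1n\log\frac1\delta$$
with probability $1-\delta$. The constants do not depend on the class, and no entropy or convexity condition is needed. A test only has to detect that $g$ is wrong, which can be much easier than finding a member of $\mathcal F$ that beats it. We give three applications.

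1. **Smooth functions.** For Hölder balls with $p=d/s$, the agnostic sample complexity is of order $\epsilon^{-(1+p/2)}+\epsilon^{-(p-1/2)}$. Misspecification therefore costs nothing up to $p=3$ (Theorems 2 and 4).
2. **Known marginals.** If the law of $X$ is known, the second term improves to $\epsilon^{-(p-1)}$ for $p\ne4$. This holds for every class with Kolmogorov widths $O(k^{-1/p})$ (Theorem 3).
3. **The limits of entropy.** For $p>2$, entropy does not determine the agnostic rate. We find the exact interval of possible exponents for convex classes. In particular, the upper bound of [RST17] is attained (Theorem 5).

Section 2 states the results, Section 3 discusses earlier work, and Section 4 proves the main theorem. The applications are proved in the appendices.

## 2 Main results

### 2.1 Notation

A *predictor* is a function $g:\mathcal X\to[-\frac12,\frac12]$, and $\mathcal F$ is a class of predictors. A distribution of $(X,Y)$ is *admissible* if $|Y|\le1$ and the regression function $\eta(x)=\mathbb E[Y\mid X=x]$ is a predictor. After a shift, this includes the usual model in which labels and hypotheses lie in $[0,1]$. The lower bounds of Section 2.6 hold in that smaller model.

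We write $\mu$ for the law of $X$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$. With $R(g)=\mathbb E(g(X)-Y)^2$, we have
$$R(g)-R(g+h)=2\langle \eta-g,h\rangle-\|h\|^2. \tag{1}$$
Clipping a function to $[-\frac12,\frac12]$ never increases its risk. The excess risk of a predictor lies in $[-1,1]$ and may be negative.

Excess risk depends only on $(\mu,\eta)$. In upper bounds we may therefore replace each label $Y$ by a random sign with mean $Y$. We denote the resulting distribution on $\mathcal Z=\mathcal X\times\{\pm1\}$ by $P_{\mu,\eta}$.

For a sample $S$, we write $S^{-j}$ for $S$ without its $j$th point and $S_{\le k}$ for its first $k$ points. Learners and tests may be randomized. As is customary, we assume measurability throughout.

### 2.2 Assumptions

Fix a family $\mathcal M$ of marginals. It consists of all distributions in the distribution-free setting, and it is a singleton when the marginal is known. A *rate* is a sequence $\varepsilon(n)$ such that $n\varepsilon(n)$ is nondecreasing and at least $1$. A test on $m$ points is a map $\phi:\mathcal Z^m\to[0,1]$ giving the probability of rejection.

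**Assumption 1** (Testability at rate $\varepsilon$ with constant $\kappa\in(0,1]$). For every $m\ge1$, every $t\ge\varepsilon(m)$, and every predictor $g$, there is a test $\phi$ on $m$ points such that, for all $\mu\in\mathcal M$:

- $\mathbb E\phi\le e^{-\kappa mt}$ under $P_{\mu,g}^m$;
- $\mathbb E(1-\phi)\le e^{-\kappa mt}$ under every $P_{\mu,\eta}^m$ for which $\mathcal E(g)\ge t$.

The predictor $g$ is fixed before the data are drawn, so no event has to hold for two predictors at once.

### 2.3 Main result

**Theorem 1.** *Let $\mathcal F$ be any class, $\mathcal M$ any family of marginals, and $\varepsilon$ any rate.*

*(a) Under Assumption 1, there is a learner such that for every $n$, every $\delta\in(0,1)$, and every admissible distribution with marginal in $\mathcal M$, with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le A\Big(\varepsilon(n)+\frac1n\log\frac1\delta\Big). \tag{2}$$
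*Here $A=C\kappa^{-3}$ for an absolute constant $C$, and the learner does not depend on $\delta$.*

*(b) Conversely, suppose that this guarantee is achievable with some $A\ge1$, possibly by learners that depend on $\delta$. Then Assumption 1 holds at rate $704A\varepsilon$ with $\kappa=1/(704A)$.*

The confidence level in Assumption 1 has a simple meaning. A test with type I error $e^{-\kappa mt}$ yields a strategy for betting against $g$ that multiplies its capital by about $e^{\kappa mt}$ whenever the test rejects. The strategy gains about $\kappa t$ per example, and for the square loss this is also the order of the resulting decrease in risk. One test at level $t\approx\mathcal E(g)$ therefore removes a constant fraction of the excess risk.

The learner is explicit and uses the tests as black boxes. It is improper, and we make no claim about its running time.

### 2.4 Smooth regression

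Let $s>0$ and $\ell=\lceil s\rceil-1$. Let $\mathcal H^s$ be the class of functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\ell$ are bounded by $\frac14$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $\frac14$. Define
$$q_1(p)=\max\{1+\tfrac p2,\ p-\tfrac12\},\qquad q_2(p)=\max\{1+\tfrac p2,\ p-1\}.$$

**Theorem 2.** *Let $p=d/s$. There is a learner for $\mathcal H^s$ such that, for every admissible distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le C_{s,d}\Big(n^{-1/q_1(p)}+\frac1n\log\frac1\delta\Big),\qquad n^{-1/q_1(p)}=\begin{cases}n^{-\frac{2s}{2s+d}},& s\ge d/3,\\[2pt] n^{-\frac{2s}{2d-s}},& s\le d/3.\end{cases}$$

Theorem 4 below shows that the first term is optimal for all $s$ and $d$. The second is already necessary for constant functions, by the usual two-point argument. For example, when $s=2$ and $d=6$, the optimal rate is $n^{-2/5}$, while proper learners cannot beat $n^{-1/3}$.

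The learner cannot estimate the fine structure of the best Hölder function. But that structure only helps the comparator when it is correlated with the residuals. Such a correlation lets the learner gain at least as much in other directions, by leaving the class.

### 2.5 Known marginals

**Theorem 3.** *Fix a marginal $\mu$ and $p>0$ with $p\ne4$. Suppose that for every $k\ge1$ there is a subspace of $L_2(\mu)$ of dimension at most $k$ that is within distance $Bk^{-1/p}$ of every $f\in\mathcal F$. Then there is a learner such that, for every admissible distribution with marginal $\mu$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le C_{p,B}\Big(n^{-1/q_2(p)}+\frac1n\log\frac1\delta\Big).$$

The hypothesis holds for any class of predictors contained in an ellipsoid with semi-axes $O(k^{-1/p})$. By piecewise Taylor approximation, it also holds for $\mathcal H^s$ under every $\mu$, with $B$ independent of $\mu$. Thus, for $s<d/3$, knowing the marginal improves the worst-case rate polynomially, although nothing is assumed that links the marginal to the labels. We do not determine the exact order at $p=4$.

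### 2.6 Lower bounds and relations to uniform convergence

Points $x_1,\dots,x_N$ are *$\gamma$-shattered* at levels $b_1,\dots,b_N$ if for every $\sigma\in\{\pm1\}^N$ some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-b_i)\ge\gamma$ for all $i$. Let $\operatorname{fat}(\gamma)$ be the largest such $N$.

Call $\mathcal F$ *$p$-regular* if it is convex, takes values in $[-\frac14,\frac14]$, and satisfies $\operatorname{fat}(\gamma)\asymp\gamma^{-p}$ as $\gamma\to0$. By [RV06, Theorem 1.3], its uniform $L_2$ entropy is then also of order $\gamma^{-p}$. The class $\mathcal H^s$ is $(d/s)$-regular, by the standard bump construction and the entropy bound of [KT59].

Let $V_n(\mathcal F)$ be the distribution-free minimax expected excess risk. Define $V_n^{\rm known}(\mathcal F)$ in the same way for learners that are told the marginal, and $V_n^{\rm proper}(\mathcal F)$ for learners with output in $\mathcal F$.

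**Theorem 4.** *Let $\mathcal F$ be $p$-regular. For all large $n$, with constants independent of $n$:*

*(a) $V_n(\mathcal F)\gtrsim n^{-1/q_1(p)}$.*

*(b) $V^{\rm known}_n(\mathcal F)\gtrsim n^{-1/q_2(p)}$.*

*(c) If $p>2$, then $V^{\rm proper}_n(\mathcal F)\asymp n^{-1/p}$. Moreover, for every learner, proper or not, there is a sample $S$ of size $n$ with*
$$\frac1n\sum_i\mathbb E\big(\hat f(x_i;S^{-i})-y_i\big)^2-\inf_{f\in\mathcal F}\frac1n\sum_i(f(x_i)-y_i)^2\gtrsim n^{-1/p}.$$

Hence, when $s<d/2$, neither a proper learner nor a worst-case leave-one-out bound can give Theorem 2. Our last result shows that the interval left open by parts (a) and (c) cannot be narrowed.

**Theorem 5.** *For every $p>2$ and every $q\in[q_1(p),p]$, there is a $p$-regular class with $V_n(\mathcal F)\asymp n^{-1/q}$.*

The orders of growth of entropy, fat-shattering dimension, and Rademacher complexity therefore do not determine the agnostic rate. Hölder balls are the easiest $p$-regular classes.

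## 3 Related work

**Agnostic regression.** The closest work is [RST17], and Theorem 4(b) follows its lower-bound argument. The estimators of [Aud07, LRS15, RST17] take values in the convex hull of the class, so Theorem 4(c) applies to them. Birgé and Massart [BM93] showed that minimum contrast estimators can be suboptimal for $p>2$ even in well-specified models. Feder and Polyanskiy [FP21] study the cost of misspecification for sequential prediction with the logarithmic loss. Sharp uniform convergence bounds in terms of fat-shattering appear in [AHMW26].

**Leave-one-out arguments.** Our combination of suffix averaging with forward and reverse martingales is taken from [ACSZ23], which builds on [WHGS22]. Recent agnostic results in this line include [DKY24, MQZ26, GQ26]. Absorbing martingale variance into a negative quadratic term is a familiar device; see [Aud07, HZC23]. Our leave-one-out bound differs from the earlier ones in two ways. It compares the learner with a fixed predictor, and it only needs to be strong on typical samples.

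**From testing to learning.** Le Cam [LeC73] and Birgé [Bir83] built estimators from tests by taking a union bound over a net. Vadhan [Vad17] and Kothari and Livni [KL18] proved that efficient learning and refutation are equivalent, with polynomial losses in sample size. Theorem 1 is a statistical counterpart for the square loss that loses only constants. Relations between the sample complexities of testing and estimation in well-specified models appear in [GP24].

Extracting a predictor from a distinguisher is the classical hybrid argument, and a relative-entropy version is in [VZ12]. The Doob martingale of a test is used in [KvM25]. Repeatedly correcting a predictor from its residuals is the idea behind gradient boosting [Fri01] and multicalibration [HKRR18].

**Distribution testing.** Theorem 2 uses the closeness tester of [DGKPP21] as a black box. The matching lower bound adapts the mixture of heavy and light points from [BFRSW00]. The small advantage that a learner gets by memorizing its sample also drives the lower bounds for boosting in [BHKT24].

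## 4 Proof of main result

We first merge the tests for a fixed $g$ into one score. We then turn the score into a symmetric correction whose leave-one-out gain is at least the score. A reverse martingale passes from this gain to a sequential gain, and a forward martingale passes from the sequential gain to the risk. Finally, we iterate.

In Lemmas 6–9, Assumption 1 is in force, and $m$ and $g$ are fixed. For $x\in\mathcal X^m$, let $\mathbb E_0$ denote expectation over independent signs $Y_i$ with means $g(x_i)$.

**Lemma 6** (Score). *There is a bounded function $T:\mathcal Z^m\to\mathbb R$ such that $\mathbb E_0e^{T(x,Y)}\le1$ for every $x\in\mathcal X^m$, and, under every $P^m_{\mu,\eta}$ with $\mu\in\mathcal M$,*
$$\mathbb Ee^{-T}\le e^{-\Gamma},\qquad\text{where }\ \Gamma=\kappa m\,\mathcal E(g)/8-3m\varepsilon(m).$$

*Proof.* Put $t_j=2^{j+4}\varepsilon(m)/\kappa$ and $a_j=\kappa mt_j\ge2^{j+4}$ for $j\ge0$. For each $j$ with $t_j\le1$, let $\phi_j$ be the test at level $t_j$, and define
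$$\alpha_j(x)=\mathbb E_0\phi_j(x,Y),\qquad A_j=\{\phi_j\ge\tfrac12\}\cap\{\alpha_j\le e^{-a_j/2}\}.$$
Set
$$e^T=\tfrac12+\sum_je^{a_j/4}\mathbf 1_{A_j}.$$
By Markov's inequality, $\mathbb E_0\mathbf 1_{A_j}\le2e^{-a_j/2}$ for every $x$. Hence $\mathbb E_0e^T\le\frac12+2\sum_je^{-a_j/4}\le1$.

Suppose that $t_j\le\mathcal E(g)<2t_j$. The type I bound gives $\mathbb E\alpha_j(X)\le e^{-a_j}$, since this expectation involves only $\mu$. Two more applications of Markov's inequality give $\Pr(A_j^c)\le2e^{-a_j}+e^{-a_j/2}\le3e^{-a_j/2}$. Thus
$$\mathbb Ee^{-T}\le e^{-a_j/4}+6e^{-a_j/2}\le2e^{-a_j/4}\le2e^{-\kappa m\mathcal E(g)/8}.$$
If instead $\mathcal E(g)<t_0$, we use $e^{-T}\le2$. In both cases $\mathbb Ee^{-T}\le2e^{-\kappa m(\mathcal E(g)-t_0)/8}$. This is at most $e^{-\Gamma}$, because $\kappa mt_0/8=2m\varepsilon(m)$ and $m\varepsilon(m)\ge1$. ∎

For a sample $S$ with at least $m$ points, let $\bar T(S)$ be the average of $T$ over all ordered $m$-tuples of distinct indices of $S$.

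**Lemma 7** (Leave-one-out bound). *There is a function $\Lambda(x;S)$, defined for $|S|\ge m-1$ and symmetric in $S$, such that $\Lambda(x;S)(y-g(x))\in(-1,3)$ for both $y=\pm1$. For every sample $S$ of size $k\ge m$,*
$$\frac1k\sum_{j=1}^k\log\Big(1+\Lambda(x_j;S^{-j})\big(y_j-g(x_j)\big)\Big)\ge\frac{\bar T(S)}m .$$

*Proof.* For $(x,y)\in\mathcal Z^m$ and $0\le i\le m$, let
$$M_i=\mathbb E_0\exp T(x,y_1,\dots,y_i,Y_{i+1},\dots,Y_m).$$
As a function of $y_i$, the ratio $M_i/M_{i-1}$ is positive and has $\mathbb E_0$-mean one. Since $y_i$ takes only two values, we can write
$$M_i/M_{i-1}=1+\lambda_i\,(y_i-g(x_i)),$$
where $\lambda_i$ does not depend on $y_i$. Each label has null probability at least $\frac14$, so the ratio lies in $(0,4)$. Also $M_m=e^T$ and $M_0\le1$, so
$$\sum_{i=1}^m\log\big(1+\lambda_i(y_i-g(x_i))\big)\ge T. \tag{3}$$

To define $\Lambda(x;S)$, place $x$ in a uniformly random position $i\in[m]$. Fill the other positions by sampling from $S$ without replacement, and take the expectation of $\lambda_i$. This function is symmetric in $S$ and has the stated range.

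If $j\in[k]$ is uniform, applying this procedure to $(x_j,S^{-j})$ produces a uniform ordered $m$-tuple of $S$ that is independent of $i$. The claim now follows from (3) and the concavity of the logarithm. ∎

Now let $S=(Z_1,\dots,Z_{2m})\sim P_{\mu,\eta}^{2m}$, with $Z_k=(X_k,Y_k)$. Below, sums over $k$ run from $m+1$ to $2m$. Define
$$\Lambda_k=\Lambda(\cdot\,;S_{\le k-1}),\qquad U_k=\Lambda_k(X_k)(Y_k-g(X_k)),\qquad W_k=U_k-\frac{U_k^2}{12},$$
$$D_k=\langle\Lambda_k,\eta-g\rangle-\frac{\|\Lambda_k\|^2}{96},\qquad \widetilde T=\frac1m\sum_k\bar T(S_{\le k}).$$

**Lemma 8** (Reverse and forward martingale bounds).
$$\mathbb E\exp\frac{\widetilde T-\sum_kW_k}{32}\le1,\qquad \mathbb E\exp\frac{\sum_k(W_k-D_k)}{32}\le1.$$

*Proof.* Let $u\in(-1,3)$ and $w=u-u^2/12$. Then $|w|\le\frac{13}{12}|u|$, so $w^2/32\le u^2/24$. Differentiation shows that $\log(1+u)\le u-u^2/8$ on this interval. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
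$$e^{-w/32}\le1-\frac{\log(1+u)}{32},\qquad e^{w/32}\le1+\frac{u-u^2/24}{32}. \tag{4}$$

Let $\mathcal G_k$ be generated by the multiset $S_{\le k}$ and by $Z_{k+1},\dots,Z_{2m}$. These $\sigma$-algebras decrease in $k$. The variable $\bar T(S_{\le k})$ is $\mathcal G_k$-measurable, and $W_k$ is $\mathcal G_{k-1}$-measurable because $\Lambda$ is symmetric. Given $\mathcal G_k$, the point $Z_k$ is a uniform element of $S_{\le k}$. Lemma 7 and (4) therefore give
$$\mathbb E[e^{-W_k/32}\mid\mathcal G_k]\le\exp\Big(-\frac{\bar T(S_{\le k})}{32m}\Big).$$
Conditioning successively on $\mathcal G_{m+1},\dots,\mathcal G_{2m}$ proves the first bound.

For the second bound, note that $|Y_k-g(X_k)|\ge\frac12$. Hence $\mathbb E[U_k-U_k^2/24\mid S_{\le k-1}]\le D_k$. By (4), $\mathbb E[e^{W_k/32}\mid S_{\le k-1}]\le e^{D_k/32}$. Successive conditioning on the prefixes completes the proof. ∎

**Lemma 9** (One round). *Let $\mu\in\mathcal M$, and let $g'$ be the clipping of $g+\frac1{48m}\sum_k\Lambda_k$ to $[-\frac12,\frac12]$. With probability at least $1-\delta$,*
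$$\mathcal E(g')\le\Big(1-\frac\kappa{192}\Big)\mathcal E(g)+\frac{\varepsilon(m)}8+\frac4m\log\frac1\delta .$$

*Proof.* By (1), $R(g)-R(g+\Lambda_k/48)=D_k/24$. Convexity and clipping then give
$$24m\big(\mathcal E(g)-\mathcal E(g')\big)\ge\sum_kD_k. \tag{5}$$
The variable $\widetilde T$ is an average of random variables, each distributed as $T$ under $P_{\mu,\eta}^m$. By Jensen's inequality and Lemma 6,
$$\mathbb Ee^{(\Gamma-\widetilde T)/32}\le\mathbb Ee^{(\Gamma-T)/32}\le1 .$$
Combining this with Lemma 8 through Hölder's inequality yields $\mathbb E\exp\big((\Gamma-\sum_kD_k)/96\big)\le1$. Thus $\sum_kD_k\ge\Gamma-96\log(1/\delta)$ with probability at least $1-\delta$. Substitute this into (5). ∎

The converse and the applications use the following elementary test.

**Lemma 10** (One competitor). *For predictors $g,f$ and $t>0$, there is a test on $m$ points, not depending on $\mu$, that distinguishes $\eta=g$ from*
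$$2\langle\eta-g,f-g\rangle-\tfrac12\|f-g\|^2\ge t \tag{6}$$
*with both errors at most $e^{-mt/88}$. Condition (6) holds whenever $R(g)-R(f)\ge t$.*

*Proof.* Put $h=f-g$ and $Q=2(Y-g(X))h(X)-h(X)^2/4$. Reject if the empirical mean of $Q$ is at least $t/2$. Since $Q^2\le11h(X)^2$,
$$\mathbb Ee^{\pm Q/44}\le1+\tfrac1{44}\big(\pm\mathbb EQ+\tfrac14\|h\|^2\big).$$
Thus $\mathbb Ee^{Q/44}\le1$ when $\eta=g$, and $\mathbb Ee^{-Q/44}\le e^{-t/44}$ under (6). Chernoff's bound gives both error estimates. The last assertion follows from (1). ∎

*Proof of Theorem 1.* (a) Put $a=\kappa/192$ and $r=1-a/2$. Let $K$ be the number of integers $k\ge0$ with $ar^kn/4\ge1$. For $k<K$, set
$$m_k=\lfloor ar^kn/4\rfloor\ge ar^kn/8 .$$
Then $\sum_k2m_k\le n$. Start from $g=0$ and apply Lemma 9 on fresh batches of sizes $2m_{K-1},\dots,2m_0$, in this order. Output the last predictor.

In the analysis, allow batch $k$ to fail with probability $\delta2^{-k-1}$, conditionally on the earlier batches. With probability at least $1-\delta$,
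$$\mathcal E(\hat f)\le(1-a)^K+\sum_{k<K}\frac{(1-a)^k}{m_k}\Big(\frac{m_k\varepsilon(m_k)}8+4\log\frac1\delta+4(k+1)\Big).$$
We have $(1-a)^K\le r^K<4/(an)$ and $m_k\varepsilon(m_k)\le n\varepsilon(n)$. Since $1-a\le r^2$, we also have $(1-a)^k/m_k\le8r^k/(an)$. Summing the series and using $\varepsilon(n)\ge1/n$ proves (2).

(b) Let $t\ge704A\varepsilon(m)$. If $t>1$, the alternative is empty and we never reject. Otherwise $m\ge mt\ge704A$.

Run the learner on $n=\lfloor m/2\rfloor\ge m/3$ points with $\log(1/\delta)=nt/(4A)$, and clip its output. Except with probability $e^{-mt/(12A)}$, we have $\mathcal E(\hat f)\le3A\varepsilon(m)+t/4\le t/2$. Under the alternative, this implies $R(g)-R(\hat f)\ge t/2$.

Apply Lemma 10 to $g$ and $\hat f$ at level $t/2$ on the remaining points. Both errors are at most $2e^{-mt/(352A)}\le e^{-mt/(704A)}$. ∎

## A Proofs for Sections 2.4 and 2.5: Upper bounds

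We write $\rho=\eta-g$, so $|\rho|\le1$. Constants may depend on $(s,d)$ or on $(p,B)$.

### A.1 Combining tests across scales

**Lemma 11.** *Let $q>1$. Suppose that for every $g$, every large $m$, and every $\tau\in[m^{-1/q},\frac1{10}]$, there are $O(\log m)$ tests of $\eta=g$, each against its own alternative, with errors at most $2e^{-m\tau}$. Suppose also that $\mathcal E(g)\le C\tau$ whenever none of these alternatives holds. Then Assumption 1 holds with $\varepsilon(m)=C'm^{-1/q}$ and $\kappa=1/(2C')$, for a constant $C'$.*

*Proof.* Reject if any of the tests rejects. Since $m\tau\ge m^{1-1/q}$, both errors are at most $e^{-m\tau/2}$ once $m$ exceeds a constant $m_0$. Given $t\ge C'm^{-1/q}$, put $\tau=t/C'$. Choose $C'>C$ so large that $t>1$ whenever $m\le m_0$ or $\tau>\frac1{10}$. In those cases the alternative is empty. ∎

**Lemma 12.** *Let $\tau\le1$, and let $N$ range over a geometric sequence of fixed ratio, from order $\tau^{-p/2}$ to order $\tau^{-p}$. If $\tau\ge m^{-1/q_1(p)}$, then*
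$$\sum_NN^{-1/p}\Big(\tau^{1/2}+(\tau N/m)^{1/4}+\tau^{1/4}(N/m)^{1/2}\Big)\lesssim\tau .$$
*If $\tau\ge m^{-1/q_2(p)}$ and $p\neq4$, the same holds without the third term.*

*Proof.* The first term sums to $O(\tau)$. At the two endpoints, the second term equals
$$\tau(m\tau^{1+p/2})^{-1/4}\quad\text{and}\quad\tau(m\tau^{p-1})^{-1/4},$$
and the third equals
$$\tau^{5/4}(m\tau^{1+p/2})^{-1/2}\quad\text{and}\quad\tau(m\tau^{p-1/2})^{-1/2}.$$
The relevant values are at most $\tau$ by hypothesis. Each sum is geometric, so it is controlled by its endpoints unless its terms are constant.

The third term is constant when $p=2$, and it is then at most $\tau^{5/4}$. The second is constant when $p=4$, and under the first hypothesis it is then at most $\tau^{9/8}$. There are $O(1+\log(1/\tau))$ terms, so these sums are also $O(\tau)$. ∎

### A.2 Proof of Theorem 2

We use the following theorem of [DGKPP21]. Given
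$$O\Big(\frac{N^{2/3}\log^{1/3}(1/\delta)}{\beta^{4/3}}+\frac{\sqrt{N\log(1/\delta)}+\log(1/\delta)}{\beta^2}\Big)$$
samples from each of two unknown distributions on $N$ points, one can distinguish equality from $\ell_1$ distance at least $\beta$, with error probability at most $\delta$.

Fix $g$, $m$, and $\tau\in[m^{-1/q_1(p)},\frac1{10}]$. Put $N_j=2^{jd}$ and $\gamma_j=2^{-js}=N_j^{-1/p}$. Let $j_0$ and $j_1$ be the least integers with $\gamma_{j_0}^2\le\tau$ and $\gamma_{j_1}\le\tau$.

*Decomposing the excess risk.* By [KT59], there is a $\gamma_{j_0}$-net $\mathcal N\subseteq\mathcal H^s$ in the supremum norm with
$$\log|\mathcal N|\lesssim N_{j_0}\lesssim\tau^{-p/2}\le m\tau .$$
Partition $[0,1]^d$ into dyadic cubes $Q$ of side $2^{-j}$, with lower corners $x_Q$. For each of the $D$ multi-indices with $|\alpha|\le\ell$, define
$$w_{Q,\alpha}(x)=\mathbf 1_Q(x)\big(2^j(x-x_Q)\big)^\alpha\in[0,1],\qquad \beta_j=\frac1D\sum_{Q,\alpha}|\langle\rho,w_{Q,\alpha}\rangle|\le1 .$$

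Given $f\in\mathcal H^s$, let $f^\circ\in\mathcal N$ be its nearest neighbor and put $v=f-f^\circ$. Let $v_j$ be the piecewise Taylor polynomial of $v$ on the cubes of level $j$. Then $\|v-v_j\|_\infty\lesssim\gamma_j$. Consequently $\|v_{j_0}\|_\infty\lesssim\gamma_{j_0}$ and $\|v_j-v_{j-1}\|_\infty\lesssim\gamma_j$.

All norms on polynomials of degree at most $\ell$ are equivalent. Hence the level-$j$ piece has coefficients $O(\gamma_j)$ in the basis $(w_{Q,\alpha})$, and $|\langle\rho,v\rangle|\lesssim\sum_{j\ge j_0}\gamma_j\beta_j$. The levels above $j_1$ contribute $O(\tau)$. Since $\|f-g\|^2\ge\frac12\|f^\circ-g\|^2-\tau$, identity (1) gives
$$R(g)-R(f)\le\Big[2\langle\rho,f^\circ-g\rangle-\tfrac12\|f^\circ-g\|^2\Big]+C\tau+C\sum_{j=j_0}^{j_1}\gamma_j\beta_j. \tag{7}$$

*Testing the bracket.* Apply Lemma 10 to every $f^\circ\in\mathcal N$ at level $C_1\tau$, and reject if any of these tests rejects. For $C_1$ large, this single test has errors at most $e^{-m\tau}$ against the alternative that some bracket is at least $C_1\tau$.

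*Testing $\beta_j$.* Map an example $(X,Y)$ to a triple $(Q,\alpha,\sigma)$. Here $Q$ is the level-$j$ cube containing $X$, the index $\alpha$ is uniform, and $\sigma$ is a random sign with mean $Yw_{Q,\alpha}(X)$. The triple has law
$$\pi_\eta(Q,\alpha,\sigma)=\frac{\mu(Q)+\sigma\langle\eta,w_{Q,\alpha}\rangle}{2D},$$
so $\|\pi_\eta-\pi_g\|_1=\beta_j$.

Half of the data provide samples from $\pi_\eta$. On the other half, we replace the labels by signs with mean $g(X)$ to obtain samples from $\pi_g$. The closeness tester, with $\delta=e^{-m\tau}$, then tests $\eta=g$ against
$$\beta_j\ge C_2\Big(\tau^{1/2}+(\tau N_j/m)^{1/4}+\tau^{1/4}(N_j/m)^{1/2}\Big).$$

If none of these $O(\log m)$ alternatives holds, then (7) and Lemma 12 give $\mathcal E(g)\lesssim\tau$. Lemma 11 and Theorem 1 complete the proof. ∎

### A.3 Proof of Theorem 3

The next test uses a block selection argument in the style of median-of-means.

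**Lemma 13.** *Let $\mu$ be known, let $\Pi$ be the orthogonal projection onto a subspace of dimension at most $N$, and let $1/m\le\tau\le\frac1{10}$. For an absolute constant $C_1$, there is a test of $\eta=g$ against*
$$\|\Pi\rho\|^2\ge C_1\big(\tau+\sqrt{\tau N/m}\big)$$
*with errors at most $2e^{-m\tau}$.*

*Proof.* Take $K=\lceil4m\tau\rceil\le5m\tau$ disjoint blocks, each of size $\lfloor m/(2K)\rfloor\ge1/(20\tau)$. Let $(\varphi_i)$ be an orthonormal basis of the subspace. Let $h_k$ be the average of the functions $(Y-g(X))\sum_i\varphi_i(X)\varphi_i$ over block $k$.

Put $\theta=\Pi\rho$ and $\xi_k=h_k-\theta$. The $\xi_k$ are independent and centered, with covariance at most $\sigma^2I$, where $\sigma^2=45\tau$.

For the analysis only, go through the blocks in order. Let $\Sigma$ be the sum of the $\xi$'s selected so far, and select block $k$ if
$$\|\xi_k\|^2\le30N\sigma^2,\qquad|\langle\xi_k,\theta\rangle|\le6\sigma\|\theta\|,\qquad|\langle\xi_k,\Sigma\rangle|\le6\sigma\|\Sigma\|.$$
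By Markov's inequality, each block is selected with conditional probability at least $0.9$. By the Azuma–Hoeffding inequality, at least $K/2$ blocks are selected except with probability $e^{-0.32K}\le e^{-m\tau}$.

Let $M$ be the largest value reached by $\|\Sigma\|$. Expanding the square at each selection gives $M^2\le K(12\sigma M+30N\sigma^2)$. Therefore, when at least $K/2$ blocks are selected, their average $h$ satisfies $\|h-\theta\|^2\lesssim\tau+N/m$. Under the alternative, with $C_1$ large, it follows that
$$\langle h,\rho\rangle\ge\tfrac12\|\theta\|^2,\qquad\|h\|^2\le C_0(\|\theta\|^2+N/m),$$
for an absolute constant $C_0\ge1$. Set $\lambda=\min\{1,\sqrt{m\tau/N}\}/(2C_0)$. By (1),
$$R(g)-R(g+\lambda h)\ge\tfrac12\lambda\|\theta\|^2-\tau\ge\Big(\frac{C_1}{4C_0}-1\Big)\tau\ge880\tau,$$
provided $C_1$ is large enough.

The test considers every nonempty set of blocks. It forms their average $h$ and the clipping of $g+\lambda h$. On the remaining points, of which there are at least $m/2$, it applies Lemma 10 at level $880\tau$ to each candidate. It rejects if any of these tests rejects. The type I error is at most $2^Ke^{-5m\tau}\le e^{-m\tau}$, and the type II error is at most $e^{-m\tau}+e^{-5m\tau}$. ∎

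To prove Theorem 3, fix $g$, $m$, and $\tau\in[m^{-1/q_2(p)},\frac1{10}]$. Let $\Pi_j$ project onto the span of $g$ and the approximating subspaces of dimensions $1,2,4,\dots,2^j$. These spaces are nested and have dimension at most $2^{j+1}$.

Let $j_0$ and $j_1$ be the least integers with $2^{j_0}\ge\tau^{-p/2}$ and $2^{j_1}\ge\tau^{-p}$. Decompose $f-g$ orthogonally into $\Pi_{j_0}f-g$, the increments $(\Pi_j-\Pi_{j-1})f$, and the remainder $f-\Pi_{j_1}f$. Then (1) gives
$$R(g)-R(f)\le\|\Pi_{j_0}\rho\|^2+C\sum_{j=j_0+1}^{j_1}2^{-j/p}\|\Pi_j\rho\|+C\tau .$$
Apply Lemma 13 to each $\Pi_j$, and suppose that none of the alternatives holds. The first term is then $O(\tau)$ because $2^{j_0}\le2m\tau$, and the sum is $O(\tau)$ by Lemma 12. Lemma 11 and Theorem 1 complete the proof. ∎

## B Proofs for Section 2.6: Lower bounds

### B.1 Proof of Theorem 4

Suppose $x_1,\dots,x_N$ are $\gamma$-shattered at levels $b_i$. By convexity, $\mathcal F$ realizes every vector in $\prod_i[b_i-\gamma,b_i+\gamma]$. Indeed, no linear functional can separate a point of this box from the convex hull of the shattering vectors: take the vector whose signs match the functional.

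All labels below are $\pm\frac12$, and all marginals are supported on these points. We write $b$ for the predictor with values $b_i$, and we call $R(b)-R(g)$ the *gain* of $g$.

*Well-specified noise.* Take the uniform marginal and $\eta(x_i)=b_i\pm\gamma$. Changing one sign changes the law of the sample by $O(n\gamma^2/N)$ in relative entropy. Choose $\gamma=c\,n^{-1/(2+p)}$ with $c$ small, and $N=\operatorname{fat}(\gamma)$. Assouad's lemma gives expected excess risk $\Omega(\gamma^2)$. This proves (a) for $p\le3$ and (b) for $p\le4$.

*Proof of (b) and (c).* Keep the uniform marginal. Give each $x_i$ a fixed label $y_i$, drawn in advance and independently with mean $b_i$. Its variance is at least $\frac3{16}$. The comparator with values $b_i+\gamma(y_i-b_i)$ therefore has expected gain at least $3\gamma/16$.

A learner has nonpositive expected gain on unseen points, so its expected gain is at most $n/N$. For $p>4$, take $\gamma=c\,n^{-1/(p-1)}$ with $c$ small, and $N=\operatorname{fat}(\gamma)$. This proves (b).

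Now let $p>2$. The entropy bound and Dudley's truncated integral give
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i\le n}\zeta_if(x_i)\lesssim n^{1-1/p} \tag{8}$$
for any points and any independent centered variables with $|\zeta_i|\le1$. By symmetrization and contraction, empirical risk minimization has expected excess risk $O(n^{-1/p})$.

Applying (8) to the seen points shows that a proper learner has expected gain $O(n^{1-1/p}/N)$. Take $N=Kn$ and $\gamma\asymp N^{-1/p}$. The comparator gains order $K^{-1/p}n^{-1/p}$, while the learner gains $O(K^{-1}n^{-1/p})$. A large constant $K$ proves the lower bound for proper learners.

For the leave-one-out claim, take $N=n$ and $\gamma\asymp n^{-1/p}$. Each held-out label is independent of the others, so the learner has nonpositive expected gain. Some realization of the labels then gives the required sample.

*Proof of (a) for $p>3$.* Let $\gamma=c\,n^{-2/(2p-1)}$, $N=\operatorname{fat}(\gamma)$, and $r=n/N$. Then $r^2\lesssim c^{2p-1}\gamma$, and in particular $r\le\frac12$ for large $n$. Choose the type of each point independently:

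- With probability $r$, the point is *heavy*. It has weight $w_i=1/n$ and $\eta_i=b_i$.
- Otherwise it is *light*. It has weight $w_i=1/N$, and $\eta_i\in\{\pm\frac12\}$ is drawn with mean $b_i$.

Let $\Omega=\sum_iw_i$, so that $\Omega\ge1$ and $\mathbb E\Omega\le2$. Put $\mu(x_i)=w_i/\Omega$ and $\eta(x_i)=\eta_i$. Writing $a_i=g(x_i)-b_i$, define
$$G(g)=\Omega\,(R(b)-R(g))=\sum_iw_i\big(2a_i(\eta_i-b_i)-a_i^2\big).$$
The comparator with $a_i=\gamma(\eta_i-b_i)$ satisfies $\mathbb EG\ge3\gamma/32$.

First suppose that each $x_i$ is observed an independent $\mathrm{Poisson}(2nw_i)$ number of times. The parameters and observations at different points are then independent. Maximizing the quadratic in $a_i$ conditionally on the data shows that, for any learner, point $i$ contributes at most
$$\sum_o\frac{\big(\mathbb E[w_i(\eta_i-b_i)\mathbf 1_o]\big)^2}{\mathbb E[w_i\mathbf 1_o]} \tag{9}$$
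to $\mathbb EG$. Here $o$ ranges over the label sequences that can be observed at $x_i$.

The numerator vanishes unless $o$ consists of $k\ge1$ copies of one label $y$. Let $\pi_y\ge\frac14$ be the probability of $y$ under mean $b_i$. The light case bounds the numerator and the heavy case bounds the denominator:
$$\big|\mathbb E[w_i(\eta_i-b_i)\mathbf 1_o]\big|\le\frac{\pi_y(2r)^k}{N\,k!},\qquad\mathbb E[w_i\mathbf 1_o]\ge\frac{e^{-2}(2\pi_y)^k}{N\,k!}.$$
Thus (9) is at most $e^2(e^{8r^2}-1)/N$, and every learner has $\mathbb EG\le Cr^2$ in the Poisson experiment.

Given the parameters, the Poisson sample has fewer than $n$ points with probability at most $e^{-n/4}$. Otherwise, $n$ randomly chosen observations form an i.i.d. sample. The risks of two predictors differ by at most $1$. Hence every clipped $n$-sample learner satisfies
$$\mathbb E[\Omega\,\mathcal E(\hat f)]\ge\frac{3\gamma}{32}-Cr^2-2e^{-n/4}\gtrsim\gamma,$$
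for $c$ small and $n$ large. After division by $\mathbb E\Omega\le2$, the left side is a weighted average of expected excess risks. Some distribution therefore has expected excess risk $\gtrsim\gamma$. ∎

### B.2 Proof of Theorem 5

Note that $q>2$. Let $\mathcal X'$ be the disjoint union of the spaces $\mathbb F_2^D$, over powers of two $D$. Put $\gamma_D=D^{-1/q}/4$. For $v\in\mathbb F_2^D$, let $\chi_v(x)=(-1)^{v\cdot x}$ on $\mathbb F_2^D$, extended by zero. Let $\mathcal F'$ be the convex hull of all the functions $\pm\gamma_D\chi_v$.

The maximal inequality for finite classes bounds the unnormalized Rademacher average of $\mathcal F'$ on any $n$ points by
$$\sum_D\gamma_D\min\{n,C\sqrt{nD}\}\lesssim n^{1-1/q}.$$
Hence $V_n(\mathcal F')\lesssim n^{-1/q}$. A $\gamma$-shattered set of size $N$ has Rademacher average at least $N\gamma$, so the fat-shattering dimension of $\mathcal F'$ is $O(\gamma^{-q})$.

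For the lower bound, choose $D\in[4n,8n)$. Let $X$ be uniform on $\mathbb F_2^D$, and let $Y=\chi_v(X)/2$ for a uniformly random $v$. With probability at least $1-2^{n-D}$, the test point is outside the span of the training points. Its label is then uniform given the data, so every learner has expected risk at least $\frac14(1-2^{n-D})$.

The comparator $\gamma_D\chi_v$ has risk $(\frac12-\gamma_D)^2\le\frac14-\gamma_D/2$. Since $2^{n-D}\le2^{-3D/4}\le\gamma_D$, the expected excess risk is at least $\gamma_D/4\gtrsim n^{-1/q}$.

Finally, let $\mathcal F$ consist of the functions on $[0,1]\sqcup\mathcal X'$ whose two restrictions lie in $\mathcal H^{1/p}$ and in $\mathcal F'$. Since $q\le p$, this class is $p$-regular. It inherits the lower bound from $\mathcal F'$.

For the upper bound, learn the two parts separately. Suppose a part has mass $w>0$ and receives $n'$ examples. Since $q\ge q_1(p)$, Theorem 2 and the bound for $\mathcal F'$ show that it contributes at most
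$$Cw\,\mathbb E(n'+1)^{-1/q}\le Cw(wn)^{-1/q}\le Cn^{-1/q}$$
to the expected excess risk. The first inequality uses Jensen's inequality and $\mathbb E(n'+1)^{-1}\le1/(wn)$. ∎
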